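# Measurement Complexity of On-Time Arrival for Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many state measurements are needed to drive an unknown control-affine system to within $\varepsilon$ of a target at a prescribed time. The controller knows only the dynamics at the initial state and positive Lipschitz bounds. We assume that the dynamics take values in the initially actuated subspace, that the drift is small enough to be cancelled, and that measurements are exact and adaptively timed. For nonzero targets $y$ reachable by the standard proxy system $\dot x=a+(b-c|x|)u$, the optimal worst-case count is $\Theta(\log\log(1/\varepsilon))$, with one class of exceptions. If $y$ lies on the boundary of the guaranteed reachable set and the proxy does not reach it with a constant unit input, the count is asymptotic to $\log(1/\varepsilon)/(3\log(b/(c|y|)))$. Such targets occur whenever the drift is nonzero and the initial actuation is isotropic of rank at least two.

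## I. Introduction

A damaged system may have to reach a given state by a given time with almost no model. The dynamics at one point, together with Lipschitz bounds, already determine a guaranteed reachable set (GRS) [1], which can be underapproximated by the reachable set of a simple proxy system [2].

Meng, Shafa, Wei and Ornik [3] steer toward the edge of this set using samples from a single run. Their controller, also used in [4], repeats the learn-control cycle of [5] at a fixed rate. Its guarantee for accuracy $\varepsilon$ requires at least order $1/\varepsilon$ samples and leaves the arrival time free. To save computation, it takes its targets from the *pseudo-boundary*, the set of endpoints of constant unit inputs of the proxy.

In this paper, we ask how many samples the task really requires when the deadline is kept, and whether replacing the boundary by the pseudo-boundary changes that number. Theorem II.2 answers both questions. On the boundary of the GRS, proxy targets that belong to the pseudo-boundary need $\Theta(\log\log(1/\varepsilon))$ measurements. All other proxy targets on that boundary need exponentially more, and we find the leading constant.

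The reason is geometric. A system that pushes the state sideways must slow it down less, so it concedes some time. Along a straight path, the worst system spends its entire Lipschitz budget. Any concession then keeps accumulating, and it pays for Newton-type corrections. Along a curved path, distance from the initial state grows more slowly than arclength. The unused budget permits brief sideways pushes at every scale. A push hidden between measurements, at time $s$ before the deadline, can cause an error of order $s^3$.

Other work on control from a single trajectory provides reachability bounds and regret guarantees [6], [7]. The closest results on measurement counts concern simple pursuit. There, geometrically spaced observations match the capture time of continuous observation [8], [9], and the count in [10] is logarithmic with base given by the speed ratio. Lemma IV.1 adapts this idea, with $c|y|/b$ as the speed ratio. In contrast to an evader, however, our opponent must be a single Lipschitz system. This restriction produces both the factor $3$ and the doubly logarithmic regime. Our final approach is a version of Newton's method with finite differences [11], modified to control the elapsed time.

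Section II states the problem and the main theorem. Section III describes the extremal paths of the proxy. Section IV constructs the controllers, and Section V gives the lower bounds. Section VI evaluates the result for the quadrotor of [3]. Proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal U$ for the closed unit ball. Constants $C,\kappa>0$ may change between lines. They may depend on the known data, the target and fixed design parameters, but not on $\varepsilon$ or the unknown system.

## II. Preliminaries

Consider
$$\dot x=f(x)+G(x)u,\qquad x(0)=0,\qquad u\in\mathcal U. \tag{1}$$
The values $a=f(0)$ and $G_0=G(0)\ne0$ are known. Set $b=\|G_0^\dagger\|^{-1}$ and fix $T>0$. We use the hypotheses of [2], [3].

- **(H1)** $f(x)$ and the columns of $G(x)$ lie in $\operatorname{Im}G_0$.
- **(H2)** $f$ and $G$ have known Lipschitz bounds $L_f,L_G>0$. We set $c=L_f+L_G$.
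- **(H3)** $|a|+c\rho<b$, where $\rho=(b+|a|)(1-e^{-cT})/c$.

Hypothesis (H3) is the condition $\Delta_a<1$ of [3]. Let $\mathcal D_{\rm con}$ be the set of systems consistent with these data. The GRS $\mathcal G^T$ consists of the states that every such system can reach at time $T$.

The state stays in $\operatorname{Im}G_0$, so we take this space as $\mathbb R^d$ and take boundaries relative to it. Inputs in $\ker G_0$ can be discarded, since the controller may avoid them and the system may ignore them. After an orthogonal change of input coordinates, $G_0$ is therefore symmetric with least eigenvalue $b$.

The proxy system is
$$\dot x=a+(b-c|x|)u,\qquad x(0)=0,\qquad u\in\mathcal U. \tag{2}$$
Its reachable set at time $T$ is $\hat{\mathcal R}^T$, and its pseudo-boundary is $\partial\hat{\mathcal R}^T_{\rm pse}$. Its trajectories satisfy $|x|\le\rho$ on $[0,T]$.

Fix a closed ball $\Omega$ about $0$, of radius slightly larger than $\rho$, such that $\beta=b-|a|-c\max_\Omega|x|>0$. Comparing support functions gives
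$$\beta\,\mathcal U\subseteq a+(b-c|x|)\,\mathcal U\subseteq f(x)+G(x)\,\mathcal U\qquad(x\in\Omega). \tag{3}$$
Thus $\hat{\mathcal R}^T\subseteq\mathcal G^T$, as shown in [2]. Moreover, $G(x)^{-1}$ is uniformly bounded on $\Omega$, and every state in $\Omega$ can be held.

**Definition II.1.** A *controller* is a deterministic rule that acts at time $0$ and after each exact measurement of the state. From the past measurements, it chooses the next measurement time and a measurable input to apply until then, or until $T$ if it measures no more. We let $N(y,\varepsilon)$ be the least worst-case number of measurements used by a controller that ensures $|x(T)-y|\le\varepsilon$ for every system in $\mathcal D_{\rm con}$. ⋄

**Theorem II.2.** Assume (H1)–(H3), fix $0\ne y\in\hat{\mathcal R}^T$, and let $\varepsilon\to0$.

(a) If $y\in\partial\mathcal G^T\setminus\partial\hat{\mathcal R}^T_{\rm pse}$, then
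$$N(y,\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{3\log\big(b/(c|y|)\big)}. \tag{4}$$

(b) Otherwise, $N(y,\varepsilon)=\Theta(\log\log(1/\varepsilon))$. ⋄

The target $y=0$ needs no measurements, because $u=-G_0^{-1}a$ holds it.

## III. The Proxy System and Its Extremal Paths

We first turn the two cases of Theorem II.2 into conditions on the proxy. The proofs are in Appendix A.

### A. Straight and Curved Paths

**Lemma III.1.** Let $y\in\partial\hat{\mathcal R}^T$. Exactly one proxy trajectory $\gamma$ reaches $y$ at time $T$. Write $R=|\gamma|$ and $\bar\gamma=\gamma/R$. The input is $n=p/|p|$, where $p$ never vanishes and
$$\dot\gamma=a+(b-cR)n,\qquad \dot p=c|p|\bar\gamma. \tag{5}$$
The function $R$ increases, $R(t)\ge\kappa t$, and one of the following holds.

- *Straight case:* $n$ is constant, and $a$ and $\gamma$ lie on $\mathbb Rn$.
- *Curved case:* $a$, $\gamma$ and $n$ lie in a plane. We can identify it with $\mathbb C$ so that $a>0$, $\gamma=Re^{i\theta}$ and $n=e^{i\psi}$, with $\theta,\psi\in(0,\pi)$. On $(0,T]$ we have $0<\psi-\theta<\pi/2$ and $\dot\psi<0$.

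In particular, $y\in\partial\hat{\mathcal R}^T_{\rm pse}$ exactly in the straight case. ⋄

### B. Tight Targets

**Definition III.2.** A target is *tight* if it belongs to $\partial\hat{\mathcal R}^T$, satisfies $G_0n(t)=bn(t)$ for all $t$, and, in the curved case, satisfies $|\dot\psi|\le|\dot\theta|$ on $(0,T]$. ⋄

**Proposition III.3.** Every tight target lies on $\partial\mathcal G^T$. ⋄

Proposition IV.3 will give the converse within $\hat{\mathcal R}^T$. Case (a) of the theorem therefore consists of the tight curved targets. For isotropic actuation, they include an upstream cap of the boundary with its pole removed.

**Proposition III.4.** Let $d\ge2$, $G_0=bI$ and $a\ne0$. If a unit vector $\nu$ satisfies $-|a|<a\cdot\nu\le-|a|^2/b$, then the maximizer of $\nu\cdot x$ over $\hat{\mathcal R}^T$ is tight and curved. ⋄

## IV. Control Synthesis

Our controllers apply only inputs of the form $bG_0^{-1}u$ with $u\in\mathcal U$. This replaces $G$ by $bGG_0^{-1}$, which is $L_G$-Lipschitz and equals $bI$ at the origin. We use this normalization throughout the section, so that
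$$\dot x=a+bu+w,\qquad |w|\le c|x|. \tag{6}$$

It suffices to achieve error $O(\varepsilon)$, since rescaling $\varepsilon$ does not affect the stated counts. A run that would arrive $O(\varepsilon)$ late is simply stopped at $T$. The proofs are in Appendix B.

### A. Cruising Without Learning

Let $y\in\partial\hat{\mathcal R}^T$ and $c|y|/b<q<1$. Choose $c|y|<\lambda_1<\lambda_2<b$ with $\lambda_1/\lambda_2<q$. Define $\lambda_0\in(0,1)$ by $q=1-\lambda_0+\lambda_0\lambda_1/\lambda_2$. For a small $h_*>0$, put
$$h(t)=\min\{h_*,(1-q)(T-t)\},\qquad \ell(t)=\lambda_2h(t)/\lambda_0 .$$
The *funnel* $\mathcal F(t)$ is the closed ball of radius $\ell(t)$ centered at $\gamma(t)+\ell(t)n(t)$.

**Lemma IV.1.** Let $h_*$ be sufficiently small. Suppose that $t=0$ and $x(0)=0$, or that $h_*\le t<T$ and $x(t)\in\mathcal F(t)$. There is an open-loop input on $[t,t+h(t)]$, depending continuously on $x(t)$, that brings the state into $\mathcal F(t+h(t))$ for every disturbance allowed by (6). The endpoint is interior unless $x\equiv\gamma$ and $u\equiv n$ on this interval. ⋄

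Iterating this *funnel law* reaches $y$ exactly at time $T$, using countably many measurements and no identification. Reducing the remaining time to $s$ takes $\log(1/s)/\log(1/q)+O(1)$ measurements. Used alone, the law thus needs about three times the count in (4).

### B. The Final Approach

Fix $\delta\in(0,1/2]$. Near $y$, repeat the following cycle until $|x-y|\le\varepsilon$.

1. Apply the inputs $0,e_1,\dots,e_d$ for time $\varepsilon^3$ each, measuring after each. Difference quotients give estimates $\hat f,\hat G$ of the current $f(x),G(x)$ with error $O(\varepsilon^3)$.
2. Let $r=|x-y|$. Choose the *unit* input $u$ for which $\hat f+\hat Gu$ points toward $y$. Apply it until the predicted distance is $r^{1+\delta}$, and measure.

Afterwards, perform step 1 once more and hold the input $-\hat G^{-1}\hat f$.

Let $\Gamma(x,\cdot)$ be the gauge of the ball $a+(b-c|x|)\mathcal U$. This is the usual Finsler metric of Zermelo navigation [12]. The proxy's travel time along the segment from $x$ to $y$ is
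$$\Lambda(x)=\int_0^1\Gamma\big(x+\tau(y-x),\,y-x\big)\,d\tau .$$

**Lemma IV.2.** Let $0\ne y\in\hat{\mathcal R}^T$, and start from a measured state $x$ at a sufficiently small distance $r$ from $y$. The approach uses $O(\log\log(1/\varepsilon))$ measurements and comes within $\varepsilon$ of $y$ in time at most
$$\Lambda(x)+Cr^{3-\delta}+\varepsilon .$$
It then stays within $C\varepsilon$ of $y$ for time $T+1$. Moreover, if the proxy can move from $x$ to $y$ in a sufficiently short time $s$, then $\Lambda(x)\le s+Cs^3$. ⋄

### C. Measurement Counts

**Proposition IV.3.** If $0\ne y\in\hat{\mathcal R}^T$ is not tight, then $y\in\operatorname{Int}\mathcal G^T$ and $N(y,\varepsilon)=O(\log\log(1/\varepsilon))$. ⋄

**Theorem IV.4.** For every $y\in\partial\hat{\mathcal R}^T$, the count $N(y,\varepsilon)$ is at most the right-hand side of (4). ⋄

A tight straight target offers no spare time in advance. The next result shows that the system itself supplies whatever time the corrections need.

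**Theorem IV.5.** If $y\in\partial\hat{\mathcal R}^T$ is straight, then $N(y,\varepsilon)=O(\log\log(1/\varepsilon))$. ⋄

### D. Summary of Algorithm

1. Compute the extremal (5). For a target interior to $\hat{\mathcal R}^T$, use the least horizon at which the proxy reaches it.
2. Cruise as follows.
   - For a tight curved target, follow the funnel law until $T-t\le\varepsilon^{1/(3-\delta)}$.
   - For a tight straight target, move at full input along $n$, cancelling the measured lateral error at a fixed rate, until a fixed small distance remains.
   - For any other target, follow the funnel law to a fixed small distance. On $\partial\hat{\mathcal R}^T$, advance the reference clock once, as in the proof of Proposition IV.3.
3. Run the final approach and hold.

## V. Limits on Every Controller

The proofs of the next two results are in Appendix C. The first is a resisting-oracle argument of the kind standard in complexity theory [13].

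**Proposition V.1.** For every $y\ne0$, we have $N(y,\varepsilon)\ge\log_2\log(1/\varepsilon)-C$ for small $\varepsilon$. ⋄

**Theorem V.2.** Let $y$ be tight and curved, and let $0<q<c|y|/b$. There are a system in $\mathcal D_{\rm con}$ and constants $s_0,K>0$ with the following property. If a controller guarantees error $\varepsilon$ on $\mathcal D_{\rm con}$, then its run on this system contains a measurement in every interval
$$(T-s,\;T-qs),\qquad K\varepsilon^{1/3}\le s\le s_0 .\qquad ⋄$$

**Proof of Theorem II.2.** By Lemma III.1 and Propositions III.3 and IV.3, case (a) consists of the tight curved targets. Theorem IV.4 gives the upper bound. Applying Theorem V.2 with $s=s_0q^j$ gives at least $\log(1/\varepsilon)/(3\log(1/q))-O(1)$ measurements, and we let $q\uparrow c|y|/b$. Case (b) follows from Proposition IV.3, Theorem IV.5 and Proposition V.1. ∎

The same arguments quantify the value of a later deadline.

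**Corollary V.3.** In case (a), postpone the deadline to $T+\sigma$, where $\sigma\ge0$. As $\varepsilon+\sigma\to0$, the optimal count is
$$(1+o(1))\frac{\log(1/(\varepsilon+\sigma))}{3\log(b/(c|y|))}+O(\log\log(1/\varepsilon)).\qquad ⋄$$

**Proof.** Error $\varepsilon$ at time $T+\sigma$ implies error $\varepsilon+C\sigma$ at time $T$, which gives the lower bound. For the upper bound, take $s^{3-\delta}$ to be a small multiple of $\varepsilon+\sigma$ in the proof of Theorem IV.4. ∎

## VI. Case Study

The quadrotor data reported in [3] are $a\approx(-8.73,13.09)$, $G_0=bI$ with $b\approx111.11$, $c=2$ and $T=0.25$. Then $|a|\approx15.73$ and $\rho\approx24.95$, so (H3) holds.

Every pseudo-boundary target needs $\Theta(\log\log(1/\varepsilon))$ measurements, with the deadline kept. By Proposition III.4, case (a) contains every boundary point whose outer normal makes a nonzero angle of at most $81^\circ$ with $-a$.

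The set $\hat{\mathcal R}^T$ contains the ball of radius $(b-|a|)(1-e^{-cT})/c\approx18.76$. At these boundary points, formula (4) therefore gives between $0.70$ and $0.96$ measurements per additional decimal digit of accuracy. These are asymptotic rates. We have not estimated the lower-order terms, which matter at moderate accuracy.

## VII. Conclusion

Under (H1)–(H3), we have determined the order of the measurement count for every proxy target, and its leading constant wherever the count is logarithmic. On the boundary of the GRS, the pseudo-boundary of [3] is exactly the set of proxy targets for which doubly exponential accuracy is possible.

Our results rely on exact measurements and on arbitrarily short intervals between them. Measurement noise, the constant in case (b), and targets in $\mathcal G^T\setminus\hat{\mathcal R}^T$ are not treated here.

## Appendix A. Proofs in Section III

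**Proof of Lemma III.1.** We use the nonsmooth maximum principle [14, Ch. 5]. For dynamics Lipschitz in the state, a trajectory ending on the boundary of the reachable set has a nonvanishing costate that satisfies the adjoint inclusion, and its input maximizes the Hamiltonian. If the endpoint maximizes $\nu\cdot x$, one may take $p(T)=\nu$.

Here the principle gives $u=n$ and $\dot p\in c|p|\,\partial|\cdot|(\gamma)$. Hence
$$\tfrac{d}{dt}(p\cdot\gamma)=|p|(b+a\cdot n)\ge\beta|p| .$$
Thus $R(t)\ge\kappa t$, and (5) follows. Any proxy trajectory $x$ with input $u$ satisfies
$$\tfrac{d}{dt}\,p\cdot(x-\gamma)=-|p|\big[c(|x|-\bar\gamma\cdot x)+(b-c|x|)(1-n\cdot u)\big].$$
If $x(T)=y$, this forces $u=n$ almost everywhere, proving uniqueness.

Take components orthogonal to $a$, or to $p(0)$ if $a=0$. They satisfy
$$\dot\gamma_\perp=A(t)p_\perp,\qquad \dot p_\perp=B(t)\gamma_\perp/t,\qquad\gamma_\perp(0)=0,$$
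with positive bounded scalars $A,B$. Picard iteration shows that both are positive multiples of $p_\perp(0)$ for $t>0$. If $p_\perp(0)=0$, we obtain the straight case, where $\dot R\ge\beta$.

Otherwise, $\gamma$ and $n$ lie in an open half-plane. Put $\alpha=\psi-\theta$. Integrating the derivatives of $\gamma\cdot p$ and $\gamma\wedge p$ gives
$$R|p|\cos\alpha=\int_0^t|p|(b+|a|\cos\psi),\qquad R|p|\sin\alpha=\int_0^t|p||a|\sin\psi. \tag{7}$$
Therefore $0<\alpha<\pi/2$ and $\dot\psi=-c\sin\alpha<0$. Finally,
$$\dot R=(b-cR+|a|\cos\psi)\cos\alpha+|a|\sin\psi\sin\alpha>0.\qquad ∎$$

**Proof of Proposition III.3.** Suppose first that $y$ is curved. Let $P$ be the orthogonal projection onto the plane of Lemma III.1, on which $G_0=bI$. A consistent planar system $(f,G)$ extends to $\mathbb R^d$ as
$$f(Px),\qquad G_0+(G(Px)-bI)P .$$
The remaining coordinates evolve independently of $(f,G)$. We may therefore work in $\mathbb C$, both here and in Theorem V.2.

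By tightness, $\theta$ is strictly monotone. The closed cone generated by $\gamma$ is a convex sector. Let $\pi$ be the nearest-point projection onto it, and write
$$\pi x=M(x)e^{i\theta(\tau(x))},\qquad M(x)\ge0,\quad\tau(x)\in[0,T].$$
For a Lipschitz function $\chi$ on $[0,T]$ with $|\dot\chi|\le|\dot\theta|$, define
$$F_\chi(x)=M(x)e^{i\chi(\tau(x))}.$$
This map is 1-Lipschitz, by the law of cosines and the nonexpansiveness of $\pi$. The *base system*
$$f=a-L_fF_\psi,\qquad G=b-L_GF_0=b-L_GM \tag{8}$$
is therefore consistent, and the input $n$ produces $\gamma$.

Along any of its trajectories, $M\dot M=\pi x\cdot\dot x$. Since $\cos\alpha>0$, we have $\dot M\le|a|+|b-L_GM|$. Consequently, $L_GM\le c\rho<b$ on $[0,T]$. We also have
$$\bar\gamma(t)\cdot x\le\bar\gamma(t)\cdot\pi x=M\cos(\theta(\tau)-\theta(t))\le M\cos(\psi(\tau)-\psi(t))\le M .$$
Using (5), we obtain
$$\tfrac{d}{dt}\,p\cdot(x-\gamma)\le-|p|(b-L_GM)(1-n\cdot u)\le-\kappa|u-n|^2. \tag{9}$$
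Thus $\mathcal G^T$ contains $y$ and lies in the half-space $p(T)\cdot(x-y)\le0$.

In the straight case, the same argument applies on $\mathbb Rn$, with $M=(n\cdot x)_+$, $f=a-L_fMn$ and $G=b-L_GM$. ∎

**Proof of Proposition III.4.** Take $p(T)=\nu$. The extremal is curved because $\nu$ is not parallel to $a$. As $\psi$ decreases, we have $\cos\psi\le-|a|/b$ throughout $[0,T]$. On this range, $|a|\sin\psi/(b+|a|\cos\psi)$ decreases with $\psi$, and hence increases with time. By (7), $\tan\alpha$ is a running weighted average of this quantity. Therefore $\dot\alpha\ge0$ and $\dot\theta\le\dot\psi<0$. ∎

## Appendix B. Proofs in Section IV

**Proof of Lemma IV.1.** Put $\xi=x-\gamma$, $\mu=b(u-n)$ and $\omega=w+cRn$. Then $\dot\xi=\mu+\omega$. Expanding $|w|^2\le c^2|x|^2$ and using (5) gives
$$\tfrac{d}{dt}(p\cdot\xi)\ge p\cdot\mu+\frac{|p|}{2cR}\big(|\omega|^2-c^2|\xi|^2\big). \tag{10}$$
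Write $h=h(t)$, $\ell=\ell(t)$ and $\xi_0=\xi(t)$. Membership in the funnel means $|\xi_0|^2\le2\ell\,n(t)\cdot\xi_0$. For $t'\in[t,t+h]$, choose
$$\mu(t')=-\frac{\lambda_0}{h}\left[\xi_0+\frac{(p(t)-p(t'))\cdot\xi_0}{|p(t')|}\,n(t')\right].$$
Then $p(t')\cdot\mu(t')=-(\lambda_0/h)\,p(t)\cdot\xi_0$, and $\mu=-(\lambda_0/h)(\xi_0+O(h|\xi_0|))$. It follows that
$$-2b\,n\cdot\mu\ge(1-Ch)\frac b{\lambda_2}|\mu|^2\ge|\mu|^2 ,$$
so $|u|\le1$.

Let $W=\int_t^{t+h}|\omega|^2$. We have $|\xi(t')|\le C|\xi_0|+\sqrt{(t'-t)W}$. Since $R(t')\ge\kappa t'$, and either $t\ge h$ or $\xi_0=0$,
$$\int_t^{t+h}|\xi|^2/R\le C|\xi_0|^2+ChW .$$
Let $\xi_1=\xi(t+h)$. Integrate (10), using $R\le|y|$ and $\ell=O(h)$. This gives
$$2n(t+h)\cdot\xi_1\ge(1-Ch)\left[\frac{(1-\lambda_0)|\xi_0|^2}{\ell}+\frac W{c|y|}\right].$$
On the other hand, $|\xi_1|\le(1+Ch)(1-\lambda_0)|\xi_0|+\sqrt{hW}$. By Cauchy–Schwarz,
$$|\xi_1|^2\le2(1+Ch)\big[(1-\lambda_0)\ell+c|y|h\big]\,n(t+h)\cdot\xi_1 .$$
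For small $h_*$,
$$(1+Ch)\big[(1-\lambda_0)\ell+c|y|h\big]<(1-\lambda_0)\ell+\lambda_1h=q\ell\le\ell(t+h).$$
Hence the endpoint lies in the funnel. It is interior unless $\xi_0=0$ and $W=0$, in which case $\mu\equiv0$ and $\xi\equiv0$. ∎

**Proof of Lemma IV.2.** Since $y\ne0$, the gauge $\Gamma(x,v)$ is smooth for $x$ near $y$ and $v\ne0$. Let $r=|x-y|$ and $e=(y-x)/r$. Differentiating $\Lambda$ gives
$$\nabla\Lambda(x)=-\Gamma_v(x,e)+\zeta,\qquad|\zeta|\le Cr .$$
Moreover, $\nabla\Lambda\cdot e=-\Gamma(x,e)=-\Gamma_v(x,e)\cdot e$, so $\zeta\perp e$.

The unit ball of $\Gamma$ is a round ball containing $\beta\,\mathcal U$. For unit $v$, the quantity $\Gamma(x,v)-\Gamma_v(x,e)\cdot v$ is therefore comparable to $|v-e|^2$. We conclude that
$$-Cr^2\le\Gamma(x,v)+\nabla\Lambda(x)\cdot v\le C(r^2+|v-e|^2)\qquad(|v|=1). \tag{11}$$
Along a proxy trajectory, $\Gamma(x,\dot x)\le1$. Integrating the left inequality proves the last assertion of the lemma.

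Now consider step 2, started at distance $r$. Its duration is comparable to $r$, its velocity error is $O(r)$, and its position error is $O(r^2)$. It therefore ends at distance $(1+O(r^{1/2}))r^{1+\delta}$. This proves the measurement count.

During this step, the angle between $\dot x$ and $y-x$ is $O(r^2/|x-y|)$. The time integral of its square is $O(r^{3-\delta})$.

Because $|u|=1$ and $G$ is invertible, $\dot x$ lies on the boundary of $f+G\,\mathcal U$. By (3), $\Gamma(x,\dot x)\ge1$. The right inequality in (11) now bounds the duration of the step by the decrease of $\Lambda$ plus $Cr^{3-\delta}$. These errors sum to a constant times the first one. The probes contribute less than $\varepsilon$ in total, since $\Lambda$ is Lipschitz.

Finally, the holding input is admissible by (3). If holding starts at $x_*$, then $|\dot x|\le C(\varepsilon^3+|x-x_*|)$, and Grönwall's inequality applies. ∎

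**Proof of Proposition IV.3.** We claim that there is $\sigma_*>0$ with the following property. For each $r>0$, a controller with boundedly many measurements comes within $r$ of $y$ by time $T-\sigma_*$.

The proxy constraint $|\dot x-a|+c|x|\le b$ is convex. Its reachable sets are thus compact and convex, and they vary continuously in time. An interior point of one of them consequently belongs to an earlier one. If $y\in\operatorname{Int}\hat{\mathcal R}^T$, its least arrival time $T_*$ satisfies $0<T_*<T$ and $y\in\partial\hat{\mathcal R}^{T_*}$. The funnel law with horizon $T_*$ proves the claim.

Suppose instead that $y\in\partial\hat{\mathcal R}^T$. If some consistent system follows $\gamma$ under the normalized input $n$, then, in the original notation,
$$(f(\gamma)-a)+(G(\gamma)-G_0)\,bG_0^{-1}n=-cRn .$$
The two terms have norms at most $L_fR$ and $L_GR|bG_0^{-1}n|$. Equality forces $G_0n=bn$ and $f(\gamma)=a-L_fRn$. In the curved case, the Lipschitz bound on $f$ then gives
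$$\dot R^2+R^2\dot\psi^2\le\dot R^2+R^2\dot\theta^2 .$$
Thus $y$ would be tight, contrary to assumption.

Run the funnel law, with measurement times $t_k$. By Lemma IV.1, each system satisfies $x(t_k)\in\operatorname{Int}\mathcal F(t_k)$ for some $k\ge1$. Hence it satisfies $x(t_k)\in\operatorname{Int}\mathcal F(t_k+\sigma)$ for some $\sigma\in(0,T-t_k)$.

For fixed $(k,\sigma)$, this condition is open under locally uniform convergence of systems. By Arzelà–Ascoli, $\mathcal D_{\rm con}$ is compact, so finitely many pairs suffice. When the condition for one of these pairs first holds, the controller advances its reference clock by $\sigma$ and continues the funnel law. This is legitimate because (1) is autonomous, and it proves the claim.

Choose $r$ small relative to $\sigma_*$. Lemma IV.2 gives the measurement count. By (3), each system can also reach any point near $y$ and wait there, so $y\in\operatorname{Int}\mathcal G^T$. ∎

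**Proof of Theorem IV.4.** Put $s=\varepsilon^{1/(3-\delta)}$ and follow the funnel law until $T-t\le s$. Then $|x-y|\le Cs$.

The proxy is the instance $w=-c|x|u$ of (6). By Lemma IV.1, it can reach $y$ from $x$ in time $T-t$. Lemma IV.2 therefore gives $\Lambda(x)\le T-t+Cs^3$, and the approach arrives by time $T+C\varepsilon$. The number of measurements is
$$\frac{\log(1/\varepsilon)}{(3-\delta)\log(1/q)}+O(\log\log(1/\varepsilon)).$$
Let $\delta\downarrow0$ and $q\downarrow c|y|/b$. ∎

**Proof of Theorem IV.5.** Write $a=a_1n$, and extend $R$ beyond $T$ by $\dot R=a_1+b-cR$. Let $P$ project onto $n^\perp$, and put $z=n\cdot x$ and $\eta=Px$. Fix $\lambda<1$ with $c|x|\le\lambda b$ on $\Omega$. We choose a small distance $r_0$ first and then let $\varepsilon\to0$. The constants $C$ below do not depend on $r_0$.

*Step 1: Accounting for time.* Define the nonnegative quantities
$$g=c|x|+n\cdot w,\qquad\varphi=b(1-n\cdot u),$$
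$$D^+(t)=\varepsilon+\int_0^te^{ct'}g\,dt',\qquad D^-(t)=\int_0^te^{ct'}\big(\varphi+c(|x|-z)\big)dt',$$
and let $D=D^++D^-$. Since $\dot z=a_1+b-c|x|+g-\varphi$,
$$D^+-D^-=\varepsilon+e^{ct}(z-R). \tag{12}$$
If $D^-<D^+$ when the state comes within $\varepsilon$ of $y$, then $R(t)<|y|+2\varepsilon$, and so $t\le T+C\varepsilon$. We establish this inequality. We will repeatedly use $|Pw|^2\le2bg$ and $|u-n|^2\le2\varphi/b$ on $\Omega$.

*Step 2: Lateral motion is paid for in advance.* Let $\mathfrak s(t)$ be the arclength of the trajectory. Define
$$Q_f=f(x)-a+L_f\mathfrak s\,n,\qquad Q_G=(G(x)-bI)n+L_G\mathfrak s\,n .$$
Put $Q=(Q_f,Q_G)$ and $Q_1=n\cdot(Q_f+Q_G)$. We claim that, as long as $x\in\Omega$ and $t\le T+1$,
$$|Q(t')|^2\le C\,D(t)\log\frac t{t-t'}\qquad(0\le t'<t). \tag{13}$$

The Lipschitz bound gives $\big|\dot Q_f-L_f|\dot x|n\big|\le L_f|\dot x|$. Squaring gives $|\dot Q_f|^2\le2L_f|\dot x|\,n\cdot\dot Q_f$. The same holds for $Q_G$, so $|\dot Q|^2\le C\dot Q_1$.

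Next, $|\dot x|-\dot z\le C(g+\varphi)$. Indeed, if $\varphi\le\beta/2$, then $\dot z\ge\beta/2$ and $|\dot x|-\dot z\le C|\dot\eta|^2$. If $\varphi>\beta/2$, the bound follows from boundedness of the speed. Thus $\mathfrak s-z\le CD$.

Let $v=(G-bI)^\top n$, so that $|v|\le L_G|x|$. For $v\ne0$, put $\bar v=v/|v|$. We have $1+\bar v\cdot n=|n+\bar v|^2/2$ and $1+\bar v\cdot u\ge|u+\bar v|^2/2$. Hence
$$L_G|x|+v\cdot n\le2(L_G|x|+v\cdot u)+C|u-n|^2 ,$$
which also holds for $v=0$. Adding the nonnegative term $L_f|x|+n\cdot(f-a)$ yields
$$Q_1\le c(\mathfrak s-z)+2g+C\varphi .$$
Since $Q(0)=0$, we obtain
$$\int_0^t(t-t')|\dot Q(t')|^2dt'\le C\int_0^tQ_1\le CD(t).$$
Cauchy–Schwarz now proves (13).

*Step 3: The cruise.* Measure with period $h=r_0^2$. After a measurement at $t_j$, apply the unit input with
$$bPu=-\eta(t_j)/h,\qquad n\cdot u>0 .$$
Stop at the first measurement with $z\ge|y|-r_0$. The law gives $\eta(t_{j+1})=\int_{t_j}^{t_{j+1}}Pw$, so it is admissible while $x\in\Omega$.

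Let $\Psi_B(v)=B-\sqrt{B^2-v^2}$, which is convex and increasing on $[0,B]$. We have
$$g\ge\Psi_{\lambda b}(|Pw|)\ge\Psi_b(|Pw|)/\lambda .$$
By Jensen's inequality, the integral of $\varphi$ over one period is at most $\lambda$ times the integral of $g$ over the preceding period. Also,
$$|\eta(t)|\le\int_{(t-2h)_+}^t|Pw|,$$
so $|\eta|\le Ch$ and $|\eta|^2\le C\min\{t,h\}D^+$.

While $z\ge\beta t/2$ and $t\le T$, the estimate $|x|-z\le|\eta|^2/(2z)$ therefore gives
$$D^-\le\big(\lambda e^{2ch}+Ch\log(1/h)\big)D^+\le\tfrac{1+\lambda}2D^+ . \tag{14}$$
These conditions persist throughout the cruise. On a fixed initial interval, $\dot z\ge b-|a|-Ct>\beta/2$. After that interval, (12) and (14) give $z>R-\varepsilon>\beta t/2$. Moreover, $z\le|y|-r_0+Ch$ and $|\eta|\le Ch$ keep $x$ in the interior of $\Omega$ and force $t<T$.

The cruise thus ends after at most $T/h$ measurements. At its end, the distance to $y$ is comparable to $r_0$, inequality (14) holds, and $|\eta|^2\le Cr_0^2D$.

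*Step 4: The approach.* Run the approach with $\delta=1/2$. Let $t_k,r_k,\eta_k,D_k$ ($k\ge1$) be the time, distance, lateral position and value of $D$ when step 2 starts for the $k$th time. Let $u_k$ be its input. After the last cycle, use the terminal values. The duration of step 2 is comparable to $r_k$, and $r_{k+1}$ is comparable to $r_k^{3/2}$. Since $D\ge\varepsilon$ and $r_k\ge\varepsilon/2$, all $O(\varepsilon^3)$ probe errors are absorbed in the estimates below.

Apply (13) at the end of step 2. Both $|Q(t_k)|$ and the average of $|Q|$ over the step are at most
$$B_k=C\sqrt{D_{k+1}\log(1/r_k)} .$$
By (3), the map from a unit input to the direction of its predicted velocity is uniformly bi-Lipschitz. The input $n$ gives direction $n+O(B_k)$, whereas the required direction is $n+O(|\eta_k|/r_k)$. Therefore
$$|u_k-n|\le C(B_k+|\eta_k|/r_k).$$

During the step,
$$\dot\eta=PQ_f+(n\cdot u_k)PQ_G+PG(x)Pu_k ,$$
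and $G(x)$ changes by $O(r_k)$. The predicted final lateral position is $r_k^{1/2}\eta_k$. Comparing the actual and predicted motions gives
$$|\eta_{k+1}|\le C\big(r_k^{1/2}|\eta_k|+r_kB_k\big).$$
For small $r_0$, induction from Step 3 yields $|\eta_k|^2\le r_k^{5/4}D_k$. The induction closes because $r_{k+1}^{5/4}$ is comparable to $r_k^{15/8}$.

During the same step, $|\eta|^2\le Cr_k^{5/4}D_{k+1}$ and $z\ge|y|/2$. The increase of $D^-$ over the cycle is consequently at most
$$Cr_k\big(|u_k-n|^2+r_k^{5/4}D_{k+1}\big)\le Cr_k^{1/4}D_{k+1}.$$
Summing and using (14), we find that at the end of the approach
$$D^-\le\tfrac{1+\lambda}2D^++Cr_0^{1/4}(D^++D^-).$$
For sufficiently small $r_0$, this gives $D^-<D^+$. Step 1 and Lemma IV.2 complete the proof. ∎

## Appendix C. Proofs in Section V

**Proof of Proposition V.1.** Let $\dot z=a+G_0u$ with $z(0)=0$, and put $x=\Phi(z)$. Suppose that $\Phi(0)=0$, $D\Phi(0)=I$, and $\Phi-\mathrm{id}$ has sufficiently small first and second derivatives. Then $x$ solves the consistent system
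$$f=(D\Phi\circ\Phi^{-1})\,a,\qquad G=(D\Phi\circ\Phi^{-1})\,G_0 .$$

Fix a controller with $N$ measurements. Let $z_1,\dots,z_N$ be the values of $z$ when it measures, and put $z_0=0$ and $z_{N+1}=z(T)$. Each $z_{k+1}$ is determined by the preceding observations.

Fix a smooth function $\chi$, compactly supported in the open unit ball, with $\chi(0)=1$. For a small $\kappa$, define
$$r_0=\min\{|y|,1\},\qquad r_{k+1}=\kappa2^{-k}r_k^2 .$$
Start with $\Phi_0=\mathrm{id}$ and $\zeta_0=y$. We maintain $\Phi_k(\zeta_k)=y$ and $|\zeta_k-z_j|\ge r_k$ for $j\le k$.

Once $z_{k+1}$ is determined, choose $\zeta_{k+1}\in\{\zeta_k\pm r_{k+1}e_1\}$ at distance at least $r_{k+1}$ from it. Set
$$\Phi_{k+1}(z)=\Phi_k(z)+\big(y-\Phi_k(\zeta_{k+1})\big)\,\chi\big(2(z-\zeta_{k+1})/r_k\big).$$
The added term vanishes near $z_0,\dots,z_k$, so all earlier observations are preserved. Its first two derivatives are $O(\kappa2^{-k})$. Thus $\Phi_{N+1}$ defines a consistent system, on which
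$$|x(T)-y|\ge r_{N+1}/2\ge\exp(-C2^N).\qquad ∎$$

**Proof of Theorem V.2.** We work in the plane and use the base system (8). Suppose that a controller guarantees error $\varepsilon$ but takes no measurement in $(T-s,T-qs)$ on this system. We derive a contradiction when $s$ and $\varepsilon/s^3$ are both sufficiently small. The notation $o(\cdot)$ refers to this regime, uniformly over controllers.

*Step 1: The base run.* Denote it by $x^0,u^0$, and put $\xi^0=x^0-\gamma$. By (9),
$$p\cdot\xi^0\le0,\qquad\int_0^T|u^0-n|^2\le C\varepsilon .$$
Since $|\dot\xi^0|\le C(|\xi^0|+|u^0-n|)$, Grönwall's inequality, applied forward and backward, gives
$$|\xi^0(t)|\le C\sqrt{\varepsilon t},\qquad|\xi^0(T-s)|\le C(\varepsilon+\sqrt{\varepsilon s})=o(s^2). \tag{15}$$

*Step 2: A hidden perturbation.* Since $q<c|y|/b$, we can choose $\delta>0$ with
$$(b-c|y|)q<c|y|(1-q-3\delta). \tag{16}$$
Let $\vartheta=\kappa_0s$ for a small fixed $\kappa_0>0$. Define $\chi_f$ to be zero until $T-(1-\delta)s$, to rise linearly to $\vartheta$ over time $\delta s$, and then to remain constant. Define $\chi_G$ in the same way, except that it falls linearly to zero on $[T-(q+\delta)s,\,T-qs]$.

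Curvature gives $\dot\psi(T)<0$. For small $\kappa_0$, we therefore have
$$|\dot\psi+\dot\chi_f|\le|\dot\theta|,\qquad|\dot\chi_G|\le|\dot\theta| .$$
Thus $F_{\psi+\chi_f}$ and $F_{\chi_G}$ are 1-Lipschitz.

These maps differ from $F_\psi$ and $F_0$ by $O(\varepsilon s)$ on $E=x^0([0,T-s])$. To see this, fix a large constant $K_1$. For $t\le K_1\varepsilon$, use $|x^0(t)|=O(\varepsilon)$. For later $t$, (15) shows that the angle of $\pi x^0(t)$ is within $O(\sqrt{\varepsilon/t})$ of $\theta(t)$. For $K_1\varepsilon\le t\le T/2$, this is less than $|\theta(3T/4)-\theta(T/2)|$. For $t\ge T/2$, it is $o(s)$. In both cases $\tau(x^0(t))<T-(1-\delta)s$, so the maps agree exactly.

We remove the remaining discrepancy by a lifting argument, as in [16], [17]. Kirszbraun's theorem [15] states that a 1-Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Suppose that $A$ and $B$ are 1-Lipschitz and that $|A-B|\le\Delta$ on $E\subseteq\Omega$. Put $B$ on $\Omega\times\{0\}$ and $A$ on $E\times\{\zeta\}$, where
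$$\zeta^2=\Delta^2+2\Delta\operatorname{diam}\Omega .$$
The combined map is 1-Lipschitz. Extend it and restrict to height $\zeta$. The result equals $A$ on $E$ and is within $\zeta$ of $B$ on $\Omega$.

Here $\zeta=O(\sqrt{\varepsilon s})=o(s^2)$. We obtain a consistent system that agrees with the base system on $E$ and satisfies
$$f=a-L_fF_{\psi+\chi_f}+o(s^2),\qquad G=b-L_GF_{\chi_G}+o(s^2)\quad\text{on }\Omega .$$
The matrix $G$ acts by complex multiplication, so its operator norm is its modulus. The run $x,u$ on this system coincides with the base run until $T-s$. Because no measurement intervenes, $u=u^0$ until $T-qs$.

*Step 3: The target is missed.* Put $\xi=x-\gamma$, $\tilde n=e^{i\vartheta}n$ and $S=(e^{i\vartheta}p)\cdot\xi$. Step 1 gives $S(T-s)\le o(s^3)$. On $[T-s,T]$, we have
$$|\xi|=O(s),\qquad M=R+O(|\xi|),\qquad\tau=t+O(|\xi|),$$
and
$$|\xi(t)|\le Cs^2+C\int_{T-s}^t|u-n| . \tag{17}$$
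Define $v=(b-L_GMe^{-i\chi_G(\tau)})\tilde n$. Using (5) and $\bar\gamma\cdot x\le M$, and expanding the cosine in the drift term, we obtain
$$\frac{\dot S}{|p|}\le L_GM-cR+\frac{L_fR}2(\vartheta-\chi_f(t))^2+v\cdot u-(b-cR)\cos\vartheta+Cs|\xi|+o(s^2). \tag{18}$$

On $[T-s,T-qs]$, we use $v=(b-L_GM)n+O(s)$, which gives $v\cdot u\le v\cdot n+Cs|u-n|$. Also,
$$v\cdot n=b\cos\vartheta-L_GM\cos(\vartheta-\chi_G(\tau)).$$
Substitution in (18) yields
$$\frac{\dot S}{|p|}\le\frac R2\Big[L_f(\vartheta-\chi_f(t))^2+L_G(\vartheta-\chi_G(t))^2-c\vartheta^2\Big]+Cs(|\xi|+|u-n|)+o(s^2).$$
On this interval, $\int|u-n|=o(s^2)$ by Step 1, and $|\xi|=O(s^2)$ by (17). The error terms thus integrate to $o(s^3)$. The bracket is nonpositive, and it equals $-c\vartheta^2$ for time $(1-q-3\delta)s$.

On $[T-qs,T]$, we have $\chi_f(t)=\vartheta$ and $\chi_G(\tau)=O(|\xi|)$. Hence $v=(b-L_GM)\tilde n+O(|\xi|)$ and $v\cdot\tilde n=b-L_GM+O(|\xi|^2)$. For every admissible input, Young's inequality gives
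$$v\cdot u\le b-L_GM-\kappa|u-\tilde n|^2+Cs|\xi| .$$
Consequently,
$$\frac{\dot S}{|p|}\le\frac{b-cR}2\,\vartheta^2-\kappa|u-\tilde n|^2+Cs|\xi|+o(s^2).$$
Let $U^2=\int_{T-qs}^T|u-\tilde n|^2$. By (17), the integral of $s|\xi|$ is at most $Cs^4+Cs^{5/2}U$. The negative term absorbs this quantity up to $O(s^4)$.

Adding the two intervals gives
$$S(T)\le\frac{|p(T)|\,\kappa_0^2s^3}{2}\Big[(b-c|y|)q-c|y|(1-q-3\delta)\Big]+o(s^3).$$
The bracket is negative by (16). Therefore $|x(T)-y|\ge\kappa s^3>\varepsilon$ on a consistent system, which is the desired contradiction. ∎
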